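# Smooth Embedders Hide Fewer Bits: Blind Watermarking Capacity in the Worst Case and for Gaussian Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Petrov et al. (2025) count the images in a PSNR ball and find room for hundreds of thousands of bits, far more than neural watermarks carry. Such a count lets the embedder treat each cover separately, whereas a network treats nearby covers alike. *How much capacity is left when the watermark must vary smoothly with the cover?* We answer this in two models, both with an arbitrary blind extractor.

In the first, the embedder is continuous, and on every real-valued cover it must meet the PSNR constraint and be decoded correctly after rounding. With $n$ pixel values at $\tau\ge 20\log_{10}2$ dB, the capacity is $(\lceil 4n\,10^{-\tau/10}\rceil-1)k+O(1)$ bits as the bit depth $k$ grows. For 8-bit 256×256 colour images at 42 dB, with rounding ties broken arbitrarily, it lies between 237 and 402 bits. Without continuity it exceeds 311,000.

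In the second, the covers are white Gaussian and stronger than the watermark, and the attack is vanishing Gaussian noise. We find the exact fraction of Costa's capacity available to a residual with mean squared Jacobian $s$ per pixel value. It tends to $s/(1+s)$ as the cover variance grows.

| PSNR | Continuous, achievable | Continuous, upper bound | Discontinuous, achievable |
|---|---:|---:|---:|
| 40 dB | 382 bits | 629 bits | 311,616 bits |
| 42 dB | 237 bits | 402 bits | 311,616 bits |
| 45 dB | 114 bits | 209 bits | 196,608 bits |

**Table 1: In the worst case, continuity removes almost all of the capacity.** Values are for the 8-bit 256×256×3 format, with success required on every real-valued cover and for every way of breaking rounding ties (Section 3).

## 1 Introduction

Neural image watermarks typically carry a few hundred bits. Petrov et al. (2025) showed that the PSNR constraint leaves room for far more: their handcrafted scheme hides 456,509 bits in a gray 256×256 image at 42 dB. They estimate that not knowing the cover costs the extractor about 10,000 bits, and they attribute the remaining gap to architectures and training.

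Their counts ask which watermarked images are available around a cover. They place no condition on how the choices for neighbouring covers fit together, and an experiment on a single gray image cannot test this. A network made of linear layers and continuous activations does impose such a condition, whatever its size: its output is a continuous function of the cover. This suggests the question:

**How many bits can be hidden if the watermark has to depend smoothly on the cover?**

Our findings are as follows.

i. Suppose that a continuous embedder must succeed on every real-valued cover. At large bit depth, it can use exactly $\lceil 4n\,10^{-\tau/10}\rceil-1$ pixel values' worth of bits, for any $\tau\ge20\log_{10}2$. At 256×256 and 42 dB this is 49 values out of 196,608. Overwriting that many values is asymptotically optimal (Bound 1).

ii. We prove a lower bound on the weight of the grid cells met by any continuous map of the cube with bounded displacement (Theorem 1). For 8-bit images it gives the upper bounds in Table 1, which are within a factor of two of what we achieve (Bound 2). It also limits worst-case bit accuracy (Bound 3).

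iii. For Gaussian covers and noise, we bound the information in the watermark by the mean squared Jacobian of the residual, up to a logarithmic factor and a spread-spectrum term (Bound 4). For white covers stronger than the watermark, we determine the capacity to leading order as the noise vanishes (Bound 5).

**In both models, the unused capacity is available only to embedders that react sharply to small changes of the cover.**

## 2 Related work

**Capacity with unrestricted embedders.** Costa (1983) showed that a Gaussian cover known only to the embedder costs nothing. Cohen and Lapidoth (2002) and Moulin and O'Sullivan (2003) developed the corresponding theory of watermarking. At the other extreme, additive spread spectrum treats the cover as noise (Cox et al., 1997). Malvar and Florêncio (2003) improve on it by cancelling the cover in a few directions, and our overwriting schemes are of that kind.

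The closest idea to ours is due to Chen and Wornell (2001). They motivate quantization index modulation by observing that near-identity maps with disjoint ranges should be discontinuous. Their observation is qualitative. On the bounded image cube, continuous maps of this kind do exist, and we determine how many. We know of no earlier capacity theorem under a continuity or Jacobian constraint on the embedder.

**Learned embedders.** Gesny and Giboulot (2026) trace the low capacity of current models to the binary-input channel that they implicitly define, and obtain higher rates on typical images. Luo and Ding (2026) analyse residuals that ignore the cover, and Dong et al. (2026) study empirically which architectures tie the watermark to it. Özyılkan et al. (2025) train low-dimensional dirty paper codes and find that the learned residuals resemble triangular waves. We prove that a residual of this shape is optimal to leading order under a Jacobian constraint.

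**Mathematical tools.** Lemma 1 is the fixed-point argument for variational inequalities (Hartman and Stampacchia, 1966). The cost of flattening some dimensions of a cube is a classical question about widths (Stesin, 1975; Gournay, 2007). Theorem 1 is in the spirit of waist inequalities (Gromov, 2003), and its proof uses induction on coordinates in the manner of Talagrand (1995). Bound 4 uses the score-projection method of Stam (1959) and Blachman (1965).

## 3 Bounds on the capacity of continuous embedders

We first define the model (Section 3.1) and solve it at large bit depth (Section 3.2). We then treat 8-bit images (Section 3.3), followed by bit errors and integer covers (Section 3.4).

### 3.1 Continuous schemes

An image has $n$ pixel values, counting all channels, with $k$ bits each. Put $\rho=2^k-1$. The stored images form the grid $\mathcal I=\{0,\dots,\rho\}^n$ inside the cube $C=[0,\rho]^n$. A PSNR of at least $\tau$ means an $\ell_2$ distance of at most

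$$\epsilon=\rho\sqrt n\,10^{-\tau/20}.$$

Throughout this section $\tau\ge20\log_{10}2\approx6.02$ dB. A *rounding* of $a\in C$ is any $z\in\mathcal I$ with $\|z-a\|_\infty\le\frac12$.

A *continuous scheme* with $N$ messages consists of continuous embedders $f_1,\dots,f_N:C\to C$ and an arbitrary extractor $D:\mathcal I\to\{1,\dots,N\}$. For all $x\in C$ and all $m$, we require

$$\|f_m(x)-x\|_2\le\epsilon,\qquad D(z)=m\ \text{ for every rounding } z \text{ of } f_m(x).$$

Asking for every rounding means that the message does not depend on how ties are broken. We write $\mathtt{cap}$ for the largest possible $\log_2N$. Covers are real-valued, as they are when an image is resized in floating point before entering a network.

Without continuity the task is easy. Move each pixel value to the nearest level with a prescribed residue modulo 3. This changes it by at most 2 and hides $n\log_23$ bits. Working modulo 2 changes it by at most 1 and hides $n$ bits. These two schemes give the last column of Table 1.

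### 3.2 Every message occurs next to the gray image

A continuous embedder can be steered towards any target by the choice of cover. It can miss the target only in coordinates where the cover is saturated.

**Lemma 1.** *Let $f:C\to C$ be continuous and let $y\in C$. There is a cover $x\in C$ such that $a=f(x)$ satisfies, for every $i$,*

$$a_i>y_i\ \Rightarrow\ x_i=0,\qquad a_i<y_i\ \Rightarrow\ x_i=\rho.$$

*Proof.* Let $\operatorname{clip}$ clamp each coordinate to $[0,\rho]$. By Brouwer's theorem, $x\mapsto\operatorname{clip}(x+y-f(x))$ has a fixed point $x\in C$. If $a_i>y_i$, then $x_i+y_i-a_i<x_i$, and clipping can return $x_i$ only when $x_i=0$. The other case is symmetric. ∎

When the target is gray, each missed coordinate is expensive.

> **Bound 1: Continuous embedder, any bit depth.** Let $d=\lceil4n\,10^{-\tau/10}\rceil-1$. Then
> $$\mathtt{cap}\le dk+\log_2\binom nd,$$
> and $\mathtt{cap}=dk+O(1)$ as $k\to\infty$ with $n$ and $\tau$ fixed.
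>
> **Bound validity:** All continuous schemes. It also holds if the extractor need only be correct when ties are rounded up.

*Proof.* Apply Lemma 1 to $f_m$ with $y=\frac\rho2\mathbf 1$. Each coordinate with $a_i\ne y_i$ contributes more than $\rho^2/4$ to $\|a-x\|_2^2$. There are therefore fewer than $4\epsilon^2/\rho^2$ such coordinates, so at most $d$. Rounding $a$ with ties up gives an image that decodes to $m$ and equals $2^{k-1}$ outside $d$ positions. There are at most $\binom nd2^{kd}$ such images.

For the lower bound we may assume $d\ge1$. The number $\beta=\min\{1,\,2\epsilon/(\rho\sqrt d)-1\}$ is positive and independent of $k$. Overwrite the first $d$ pixel values with integers within $\beta\rho/2$ of $\rho/2$. Each value moves by at most $(1+\beta)\rho/2\le\epsilon/\sqrt d$. This is a continuous scheme with at least $\lfloor\beta\rho\rfloor^d$ messages. ∎

The capacity is zero whenever $\epsilon\le\rho/2$, which is the "ball in cube" regime of Petrov et al. For their 16×16 colour images, this includes every PSNR above 35 dB.

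The cover in Lemma 1 also satisfies $|x_i-y_i|\le|x_i-a_i|$ for all $i$, so $\|x-y\|_2\le\epsilon$. The upper bound thus needs correct decoding only on the covers in the PSNR ball around gray.

### 3.3 From large bit depths to 8-bit images

For the format in Table 1 at 42 dB, Bound 1 gives 1,046 bits. Most of this comes from $\binom nd$, the choice of positions. We can do better by choosing the target at random among the corners of the rounding cells, where many roundings must decode to the same message.

Let $H=\{\frac12,\frac32,\dots,\rho-\frac12\}$ be the set of rounding thresholds. For a probability vector $\pi$ on $H$, write $\pi_{\le y}$, $\pi_{\ge y}$ and so on for its partial sums.

**Theorem 1 (Weight of the cells met by a continuous map).** *Let $\lambda>0$, let $u(t)=e^{-\lambda t^2}$, and let $\pi$ be a probability vector on $H$. Put*

$$\kappa=\sum_{y\in H}\big[\pi_{\le y}\,u(y)+\pi_{\ge y}\,u(\rho-y)-\pi_y\big]_+ .$$

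*There is a probability measure $\nu$ on $\{0,\dots,\rho\}$, depending only on $\lambda$ and $\pi$, with the following property. If $f:C\to C$ is continuous and $\|f(x)-x\|_2\le\epsilon$ for all $x$, then the set $A$ of all roundings of points of $f(C)$ satisfies*

$$\nu^{\otimes n}(A)\ge e^{-\lambda\epsilon^2}(1+\kappa)^{-n}.$$

The proof is in Appendix A. The sets $A$ of different messages are disjoint, so $\ln N\le\lambda\epsilon^2+n\kappa$. Appendix B chooses $\lambda$ and $\pi$ for $\rho=255$. It also gives a lower bound by overwriting the first few pixel values with a prefix-free code.

> **Bound 2: Continuous embedder, 8-bit images.**
> $$\frac{\epsilon^2-179.5^2}{4700}\ \le\ \mathtt{cap}\cdot\ln2\ \le\ \frac{\epsilon^2}{3000}+4.8\cdot10^{-5}\,n .$$
>
> **Bound validity:** Continuous schemes with $k=8$, at any resolution.

Setting $n=196{,}608$ gives the first two capacity columns of Table 1.

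**At 256×256 and 42 dB, no 8-bit continuous scheme carries more than 402 bits, however large its embedder and extractor are.**

### 3.4 Allowing bit errors and integer covers

Neural extractors are usually judged by bit accuracy. Consider $K$-bit messages and an arbitrary extractor $D:\mathcal I\to\{0,1\}^K$. For $\gamma>0$, call a message *$\gamma$-safe* if at least $(\frac12+\gamma)K$ of its bits are recovered for every cover in $C$ and every rounding.

> **Bound 3: Continuous embedder, bit accuracy.** The fraction of messages that are $\gamma$-safe is at most
> $$\exp\big(\epsilon^2/3000+4.8\cdot10^{-5}\,n-2\gamma^2K\big).$$
>
> **Bound validity:** $k=8$, with continuous embedders that meet the PSNR constraint on all of $C$.

*Proof.* Let $A_m$ be the set from Theorem 1 for $f_m$. If $m$ is $\gamma$-safe and $z\in A_m$, then $m$ is within Hamming distance $(\frac12-\gamma)K$ of $D(z)$. By Hoeffding's inequality, each $z$ lies in $A_m$ for at most $2^Ke^{-2\gamma^2K}$ such messages. The sum of $\nu^{\otimes n}(A_m)$ over the $\gamma$-safe messages is therefore at most this number. Now apply Theorem 1 with the constants of Appendix B. ∎

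Take 1,024 bits, the payload of Chunky Seal, at 256×256 with a guaranteed 42 dB. For all but a $10^{-21}$ fraction of the messages, some cover and rounding give a bit accuracy below 90%.

On integer covers alone, continuity is no restriction, but there is a discrete counterpart. Suppose that $f_m:\mathcal I\to\mathcal I$ meets the PSNR constraint and that, for some integer $L$:

- covers at $\ell_\infty$ distance 1 have outputs at $\ell_\infty$ distance at most $L$;
- the extractor tolerates any change of at most $L$ levels in each pixel value.

Extend $f_m$ to $C$ by multilinear interpolation. The PSNR constraint persists by convexity. On a unit cell with a vertex $x_0$, the interpolated values and all their roundings lie in $f_m(x_0)+[-L,L]^n$. We obtain a continuous scheme, so the upper bounds in Bounds 1 and 2 apply. To exceed them, an embedder must jump further than its extractor's tolerance.

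## 4 On Gaussian covers, capacity requires sensitivity

A scheme that may fail on rare covers can replace jumps by steep ramps. We now ask how steep they must be.

Let the cover be $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ positive definite, and let $M$ be an independent uniform message. The embedders $f_m(x)=x+w_m(x)$ are locally Lipschitz. The extractor sees $Y=f_M(X)+\delta Z$, where $Z$ is independent standard Gaussian noise and $\delta>0$. Abbreviate $w=w_M(X)$, and write $\nabla w$ and $\nabla f$ for the Jacobians with respect to the cover. We impose

$$\mathbb E\|w\|_2^2\le nP,\qquad\mathbb E\|\nabla w\|_F^2\le ns. \tag{1}$$

The first condition is the average form of the PSNR constraint. We call $s$ the *sensitivity*. A residual that ignores the cover has $s=0$.

### 4.1 The Jacobian limits the information in the watermark

Let $h_2$ denote the binary entropy in bits.

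> **Bound 4: Gaussian cover, sensitivity constraint.** Let $c>0$, and suppose that $\mathbb E\|I-c\nabla f\|_F^2\le n\theta$ with $\theta\le P/(P+\delta^2)$. Then, in bits,
> $$I(M;Y)\le\frac{c\,\mathbb E[w^\top\Sigma^{-1}w]}{2\ln2}+\frac n2\Big(\theta\log_2\frac P{\delta^2}+h_2(\theta)\Big).$$
> If $s\le P/(P+\delta^2)$, one may take $c=1$ and $\theta=s$.
>
> **Bound validity:** Any $n$, under (1). It also holds with a secret key, and for mixtures of nondegenerate Gaussian covers, where $\Sigma$ is the covariance of the component drawn.

The proof is in Appendix C. The first term is the usual spread-spectrum bound. Anything beyond it requires a nonzero Jacobian.

For example, take 256×256×3 images at 42 dB, with $\Sigma=50^2I$ and $\delta=1$. With $c=1$, the first term is at most 233 bits. Reaching 100,000 bits requires $s>0.17$, which is a mean squared Jacobian norm above 33,000.

### 4.2 A handcrafted staircase is asymptotically optimal

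Now let $\Sigma=\sigma^2I$. Write $\mathtt{rate}$ for the supremum of the rates, in bits per pixel value, achievable under (1) with vanishing error probability as $n\to\infty$. With unrestricted embedders, the answer is Costa's $\frac12\log_2(1+P/\delta^2)$.

> **Bound 5: White Gaussian cover, exact fraction of Costa's capacity.** Put $r=\sqrt P/\sigma$ and
> $$\theta^*=\begin{cases}s,&s\le r,\\[4pt] \dfrac{s-r^2}{1-2r+s},&s\ge r.\end{cases}$$
> Then
> $$\lim_{\delta\to0}\frac{\mathtt{rate}}{\frac12\log_2(1+P/\delta^2)}=\theta^*.$$
> Moreover, whenever $\theta^*\le P/(P+\delta^2)$,
> $$\frac{s}{2(1+s)}\log_2\frac P{\delta^2}-0.79\ \le\ \mathtt{rate}\ \le\ \frac{\theta^*}2\log_2\frac P{\delta^2}+\frac12+\frac{r^2}{2\ln2}.$$
>
> **Bound validity:** $s>0$ and $0<P<\sigma^2$.

The proof is in Appendix D. Invisible watermarks have small $r$, and $\theta^*\to s/(1+s)$ as $r\to0$.

The construction passes each pixel value through a continuous staircase whose phase carries the message. A fraction $\theta$ of the values land on a flat step, where the cover no longer hides the phase. The others land on ramps. The residual has slope $-1$ on the steps and $\theta/(1-\theta)$ on the ramps, so $s=\theta/(1-\theta)$. Shrinking the cover slightly raises the fraction from $s/(1+s)$ towards $\theta^*$. Bound 4 shows that coupling the pixels cannot improve the leading order.

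**For strong white Gaussian covers and weak noise, sensitivity $s$ gives access to a fraction of about $s/(1+s)$ of the capacity.**

## 5 Discussion

**What does the unknown cover cost?** The answer depends on the embedder. For unrestricted embedders, blind capacity is of the same order as the counts of Petrov et al., as the residue schemes show. For continuous embedders with a worst-case guarantee, at the PSNR values of Table 1, less than 0.3% of it remains.

**Does this explain the plateau?** The continuous capacities in Table 1 are close to the payloads of current models, but we do not claim that they cause the plateau. Published results are averages over natural images. The covers from Lemma 1 depend on the message and may be rare. Bound 4 suggests an average-case explanation that can be tested: trained embedders may have low sensitivity.

**A further sanity check.** A model trained on one gray image never needs to react to its cover, so it could pass every gray-image test with $s=0$. We suggest reporting $s$ alongside PSNR. Since $\mathbb E\|\nabla w\|_F^2=\mathbb E\|(\nabla w)^\top Z\|_2^2$, estimating it takes one backward pass per sample.

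**Limitations.** At 8 bits, our upper and lower bounds in Table 1 differ by a factor between 1.6 and 1.9. Bound 5 is exact only as the noise vanishes. Section 3 does not cover embedders with hard decisions, such as vector quantization, and Section 4 assumes Gaussian or Gaussian-mixture covers. Our constructions are not robust to geometric transformations, and overwritten pixels can be visible despite the high PSNR. We have not measured trained models.

## Appendix A: Proof of Theorem 1

An *option* at a threshold $y\in H$ is a set $J$ of levels together with a weight $\omega$. There are three kinds:

- $J=\{y-\frac12,y+\frac12\}$, with $\omega=1$;
- $J=\{z\}$ for a level $z>y$, with $\omega=u(z-\frac12)$;
- $J=\{z\}$ for a level $z<y$, with $\omega=u(\rho-z-\frac12)$.

For $g:\mathcal I\to[0,\infty)$ and $y\in H^n$, define

$$T_yg=\max\ \omega_1\cdots\omega_n\min_{z\in J_1\times\dots\times J_n}g(z),$$

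where the maximum is over all choices of an option $(J_i,\omega_i)$ at each $y_i$.

**A lower bound at every target.** Fix $y\in H^n$, and take $x$ and $a=f(x)$ from Lemma 1.

- If $a_i=y_i$, choose the first kind of option. Both of its levels are roundings of $a_i$.
- If $a_i>y_i$, let $z_i$ be a rounding of $a_i$. Then $z_i>y_i$ and $|a_i-x_i|=a_i\ge z_i-\frac12$. Choose $J_i=\{z_i\}$.
- If $a_i<y_i$, proceed symmetrically.

In every case $\omega_i\ge e^{-\lambda(a_i-x_i)^2}$. Every point of $J_1\times\dots\times J_n$ is a rounding of $a$, so

$$T_y\mathbf 1_A\ge e^{-\lambda\epsilon^2}\qquad\text{for all }y\in H^n. \tag{2}$$

**An upper bound in one dimension.** We construct weights $\nu_0\ge0$ of total mass $1+\kappa$ such that

$$\sum_{y\in H}\pi_y\,T_yg\le\sum_{z=0}^\rho\nu_0(z)g(z)\qquad\text{for all }g\ge0. \tag{3}$$

For a level $z$, put

$$F(z)=\pi_{<z}+\pi_{>z}\,u(\rho-z-\tfrac12),\qquad G(z)=\pi_{<z}\big(1-u(z-\tfrac12)\big).$$

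Then $G\le F$, $G(0)=0$ and $F(\rho)=1$. Define

$$\nu_0(z)=F(z)-G(z)+[G(z+1)-F(z)]_+,$$

omitting the last term at $z=\rho$. Telescoping gives $\nu_0([p,q])\ge F(q)-G(p)$ for every interval of levels. Using $[t]_+=t+[-t]_+$, it also gives

$$\sum_z\nu_0(z)=1+\sum_{z<\rho}[F(z)-G(z+1)]_+ .$$

With $y=z+\frac12$, we have $F(z)-G(z+1)=\pi_{\le y}u(y)+\pi_{\ge y}u(\rho-y)-\pi_y$. The total mass is therefore $1+\kappa$.

For $g=\mathbf 1_{[p,q]}$, the value $T_yg$ is $u(p-\frac12)$ if $y<p$, is $1$ if $p<y<q$, and is $u(\rho-q-\frac12)$ if $y>q$. Its $\pi$-average is $F(q)-G(p)$. Thus (3) holds for indicators of intervals.

For general $g$, let $\mathcal Q_t$ be the family of maximal intervals of $\{g>t\}$. The set $J$ of an option is an interval, so if it lies in $\{g>t\}$, it lies in one member of $\mathcal Q_t$. Hence

$$\omega\min_Jg=\int_0^\infty\omega\,\mathbf 1\big[J\subseteq\{g>t\}\big]\,dt\le\int_0^\infty\sum_{Q\in\mathcal Q_t}T_y\mathbf 1_Q\,dt .$$

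Maximise over options, average over $y$, and apply the interval case. The result is at most $\int_0^\infty\nu_0(\{g>t\})\,dt$, which proves (3).

**Induction on the dimension.** Write $y=(y_1,y')$ and put $\tilde g(z_1)=T_{y'}[g(z_1,\cdot)]$. The definition gives $T_yg\le T_{y_1}\tilde g$. Average over $y_1$ using (3), and then over $y'$ by induction:

$$\mathbb E_{y\sim\pi^{\otimes n}}\,T_yg\le\sum_{z\in\mathcal I}\nu_0^{\otimes n}(z)\,g(z).$$

Taking $g=\mathbf 1_A$ and using (2) gives $\nu_0^{\otimes n}(A)\ge e^{-\lambda\epsilon^2}$. The theorem follows with $\nu=\nu_0/(1+\kappa)$. ∎

## Appendix B: Bounds for 8-bit images

### B.1 Upper bound

Take $\rho=255$ and $\lambda=1/3000$. Set $R(y)=0$ for $y\ge195.5$, and define

$$R(y)=\frac{R(y+1)+u(y)}{1-u(255-y)},\qquad y=194.5,\ 193.5,\ \dots,\ 128.5.$$

For a block of $\ell$ thresholds in this range, starting at $y$, monotonicity of $u$ gives

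$$R(y)\le\Gamma\,\big(R(y+\ell)+\ell u(y)\big),\qquad\Gamma=\big(1-u(256-y-\ell)\big)^{-\ell}.$$

We apply this seven times. The last three columns below are upper bounds.

| $y$ | $\ell$ | $\ell u(y)$ | $\Gamma$ | $R(y)$ |
|---:|---:|---:|---:|---:|
| 185.5 | 10 | 0.000105 | 33.1 | 0.00348 |
| 175.5 | 10 | 0.00035 | 8.31 | 0.0319 |
| 165.5 | 10 | 0.0011 | 3.41 | 0.1126 |
| 155.5 | 10 | 0.0032 | 1.97 | 0.229 |
| 145.5 | 10 | 0.0087 | 1.43 | 0.340 |
| 135.5 | 10 | 0.022 | 1.19 | 0.431 |
| 128.5 | 7 | 0.029 | 1.06 | 0.488 |

Define $\pi_y=\pi_{255-y}=R(y)-R(y+1)$ for $y\ge128.5$, and $\pi_{127.5}=1-2R(128.5)\ge0.024$. This is a probability vector.

For $128.5\le y\le194.5$, the recursion says that $\pi_y=u(y)+\pi_{\ge y}u(255-y)$, so the corresponding term of $\kappa$ vanishes. The central term vanishes because $2u(127.5)<0.009$. For $y\ge195.5$ the term equals $u(y)$. By symmetry,

$$\kappa\le2\sum_{j\ge0}u(195.5+j)\le\frac{2u(195.5)}{1-e^{-391/3000}}<4.8\cdot10^{-5}.$$

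Theorem 1 now gives the upper bound in Bound 2.

### B.2 Lower bound

We use a prefix-free code with unequal letter costs, as in Varn (1971). The letters are the levels $z\in\{75,\dots,180\}$. Letter $z$ costs $t_z^2$, where $t_z=\max(z,255-z)-\frac12$. Each of $127.5,\dots,179.5$ occurs twice as $t_z$, so

$$\sum_ze^{-t_z^2/4700}\ge2\int_{127.5}^{180.5}e^{-t^2/4700}\,dt\ge\sqrt{4700\pi}\,\big(\operatorname{erfc}1.86-\operatorname{erfc}2.6\big).$$

The right side exceeds $121.5\,(0.0085-0.00024)>1$. Hence $\sum_ze^{-\lambda_0t_z^2}=1$ for some $\lambda_0>1/4700$.

Let $b=\epsilon^2-179.5^2$. We may assume $b>0$. Draw independent letters with probabilities $e^{-\lambda_0t_z^2}$ until the total cost is at least $b$. The possible words form a finite prefix-free set. Each has probability at most $e^{-\lambda_0b}$, so there are at least $e^{b/4700}$ of them. Each costs strictly less than $\epsilon^2$ and has length less than $\epsilon^2/127.5^2\le n$.

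To embed a word, overwrite the first pixel values with its letters, each shifted towards $127.5$ by $\frac12-\xi$. For small $\xi>0$, the shifted letter $z$ has $z$ as its only rounding, and it is within $t_z+\xi$ of every point of $[0,255]$. Since the cost inequalities are strict, the PSNR constraint holds for small enough $\xi$. The embedders are affine, hence continuous. The extractor reads pixel values until it recognises a word. ∎

## Appendix C: Proof of Bound 4

We work in nats. Put $Y_t=f_M(X)+tZ$ and $\widehat{\mathbb E}=\mathbb E[\,\cdot\mid Y_t,M]$.

**Information lost at each noise level.** We use the identity of Guo et al. (2005): for a square-integrable vector $V$ independent of $Z$,

$$\frac{d}{dt}I(V;V+tZ)=-t^{-3}\,\mathbb E\big\|V-\mathbb E[V\mid V+tZ]\big\|_2^2 .$$

For $V=f_M(X)$ we have $I(M;Y_t)=I(V;Y_t)-I(V;Y_t\mid M)$. Apply the identity to both terms, substitute $V=Y_t-tZ$, and use orthogonality of conditional expectations. For every function $\chi$, this gives

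$$-t\,\frac d{dt}I(M;Y_t)=\mathbb E\big\|\widehat{\mathbb E}Z-\mathbb E[Z\mid Y_t]\big\|_2^2\le\mathbb E\big\|\widehat{\mathbb E}Z-\chi(Y_t)\big\|_2^2 . \tag{4}$$

**Relating the noise to the cover.** Fix a message and a smooth, compactly supported $\phi$. Gaussian integration by parts, once in $X$ and once in $Z$, gives

$$t\,\mathbb E[\phi(Y_t)\Sigma^{-1}X]=t\,\mathbb E[(\nabla f)^\top\nabla\phi(Y_t)]=\mathbb E[\phi(Y_t)(\nabla f)^\top Z].$$

The first step is valid because $\phi(Y_t)$ is a bounded, locally Lipschitz function of $X$, whose gradient is integrable by (1). Therefore

$$t\,\widehat{\mathbb E}[\Sigma^{-1}X]=\widehat{\mathbb E}[(\nabla f)^\top Z].$$

Multiply by $c$, substitute $X=Y_t-w-tZ$, and rearrange:

$$(I+ct^2\Sigma^{-1})\,\widehat{\mathbb E}Z=ct\,\Sigma^{-1}Y_t+\widehat{\mathbb E}\big[(I-c\nabla f)^\top Z-ct\,\Sigma^{-1}w\big].$$

The matrix $B=(I+ct^2\Sigma^{-1})^{-1}$ has operator norm at most 1, and $B\Sigma^{-1}=(\Sigma+ct^2I)^{-1}$. Choose $\chi(y)=ctB\Sigma^{-1}y$ in (4) and apply Jensen's inequality. The cross term vanishes because $Z$ is centred and independent of $(X,M)$. We obtain

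$$-t\,\frac d{dt}I(M;Y_t)\le\mathbb E\|I-c\nabla f\|_F^2+c^2t^2\,\mathbb E\big\|(\Sigma+ct^2I)^{-1}w\big\|_2^2 . \tag{5}$$

**Integration.** Fix $T\ge\delta$. Revealing the cover and using the Gaussian maximum-entropy bound gives

$$I(M;Y_T)\le I(M;w+TZ\mid X)\le\tfrac n2\ln(1+P/T^2).$$

Divide (5) by $t$ and integrate from $\delta$ to $T$. Since $\int_0^\infty c^2t\,(\Sigma+ct^2I)^{-2}\,dt=\frac c2\Sigma^{-1}$, we get

$$I(M;Y_\delta)\le\frac c2\,\mathbb E[w^\top\Sigma^{-1}w]+\mathbb E\|I-c\nabla f\|_F^2\,\ln\frac T\delta+\frac n2\ln\Big(1+\frac P{T^2}\Big). \tag{6}$$

Take $T^2=P(1-\theta)/\theta$, which is at least $\delta^2$ by assumption. If $\theta=0$, let $T\to\infty$. Converting to bits gives the stated inequality.

Finally, let $S$ consist of the key and the mixture component. It is independent of $M$, so $I(M;Y)\le I(M;Y\mid S)$. Apply (6) given $S$, after subtracting the conditional mean of the cover. Average over $S$, using concavity of the last term in $P$, and choose $T$ as before. ∎

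## Appendix D: Proof of Bound 5

**Converse.** If $s\le r$, take $c=1$, so that $\mathbb E\|I-c\nabla f\|_F^2\le n\theta^*$. Suppose that $s>r$. Integration by parts and Cauchy–Schwarz give

$$\mathbb E\operatorname{tr}\nabla w=\sigma^{-2}\,\mathbb E\langle X,w\rangle\ge-nr .$$

For $0<c\le1$, it follows that

$$\tfrac1n\mathbb E\|I-c\nabla f\|_F^2\le(1-c)^2+2c(1-c)r+c^2s .$$

At $c=(1-r)/(1-2r+s)\in(0,1)$, the right side equals $\theta^*$. In both cases, Bound 4 and Fano's inequality give the stated upper bound on $\mathtt{rate}$. Since $\theta^*<1$, it applies for all small $\delta$.

**Construction.** Fix $0\le\mu<\min(s,r)$, and define $\theta\in(0,1)$ and $\Delta>0$ by

$$\theta=\frac{s-\mu^2}{1-2\mu+s},\qquad(1-\mu)^2\theta^2\Delta^2=12\,(P-\mu^2\sigma^2).$$

Let $\psi$ be the continuous $\Delta$-periodic function with $\psi(t)=-t$ for $|t|\le\theta\Delta/2$ and slope $\theta/(1-\theta)$ on the rest of the period. For a phase $v\in[0,\Delta)$, define the scalar staircase

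$$g_v(x)=(1-\mu)\big(x+\psi(x-v)\big).$$

Following Shannon (1958), we treat $v$ as the input of a memoryless channel with output $Y=g_v(X)+\delta Z$, where $X$ and $Z$ are now scalars. A codeword of phases defines a Lipschitz embedder that acts on each coordinate separately.

Let $V$ be a uniform phase. Then $(X-V)\bmod\Delta$ is uniform and independent of $X$. Hence $\psi(X-V)$ is uniform on $[-\theta\Delta/2,\theta\Delta/2]$ and independent of $X$. Also, $\psi'(X-V)$ has mean 0 and variance $\theta/(1-\theta)$. Therefore

$$\mathbb E(g_V(X)-X)^2=\mu^2\sigma^2+(1-\mu)^2\frac{\theta^2\Delta^2}{12}=P,$$

$$\mathbb E(g_V'(X)-1)^2=\mu^2+(1-\mu)^2\frac\theta{1-\theta}=s .$$

Let $W=(Y/(1-\mu)-V)\bmod\Delta$. With probability $\theta$, the cover lands on a flat step, and then $W=\delta Z/(1-\mu)\bmod\Delta$. Write $h$ for differential entropy in bits. Reduction modulo $\Delta$ does not increase $h$, so conditioning on whether this event occurs gives

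$$h(V\mid Y)=h(W\mid Y)\le h(W)\le h_2(\theta)+\frac\theta2\log_2\frac{2\pi e\delta^2}{(1-\mu)^2}+(1-\theta)\log_2\Delta .$$

Subtracting this from $h(V)=\log_2\Delta$ yields

$$I(V;Y)\ge\frac\theta2\log_2\frac{6(P-\mu^2\sigma^2)}{\pi e\,\delta^2}+(1-\theta)\log_2(1-\theta). \tag{7}$$

The coding theorem for memoryless channels with bounded input costs achieves every rate below $I(V;Y)$, provided that the expected costs are strictly below their budgets. Apply it with slightly smaller $P$ and $s$. By continuity, $\mathtt{rate}$ is at least the right side of (7).

At $\mu=0$ we have $\theta=s/(1+s)$. Since $\frac12\log_2(\pi e/6)<0.255$ and $-t\log_2t<0.531$ on $(0,1)$, this gives the stated lower bound. For the limit, divide (7) by $\frac12\log_2(1+P/\delta^2)$, let $\delta\to0$, and then let $\mu\uparrow\min(s,r)$. In this last limit $\theta\to\theta^*$, which matches the converse. ∎
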